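Claude

*Autonomous unpublished manuscript*

Functional Analysis / Probability Theory

# Decoupling and re-coupling of random submatrices in the stochastic order

**Abstract**

Fix a square matrix with zero diagonal, and keep each index independently at random. We compare the resulting principal submatrix with the submatrix obtained by drawing the rows and the columns separately. The spectral norm of the first is stochastically dominated by twice that of the second, so tail decoupling costs no factor in probability. A reverse domination holds in terms of two independent principal submatrices. In both directions we find the best constants, uniform in the matrix and the sampling rate, for every $\ell_r\to\ell_s$ operator norm. The decoupling theorem extends, with the best constant, to arrays of any order that vanish on the diagonals.

**Résumé**

**Découplage et recouplage de sous-matrices aléatoires pour l'ordre stochastique.** Pour une matrice de diagonale nulle dont les indices sont tirés indépendamment, la norme spectrale de la sous-matrice principale est stochastiquement dominée par le double de celle de la sous-matrice découplée. Une domination inverse fait intervenir deux sous-matrices principales indépendantes. Nous déterminons les meilleures constantes, uniformes en la matrice et le taux d'échantillonnage, pour toutes les normes $\ell_r\to\ell_s$.

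## 1. Introduction

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{1\to2}$ for the largest Euclidean length of a column, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. Let $\xi_1,\dots,\xi_n$ be independent nonnegative random variables, with possibly different laws. The basic example is that of *selectors*, which are 0–1 variables with a common mean $\delta\in(0,1)$. Put $\boldsymbol R=\operatorname{diag}(\xi_1,\dots,\xi_n)$, and let $\boldsymbol R'$ be an independent copy. We abbreviate $\mathbb E_pX=(\mathbb E|X|^p)^{1/p}$. The relation $X\preceq Y$ means that $\mathbb P\{X>t\}\le\mathbb P\{Y>t\}$ for every $t$.

Tropp [10] estimates the principal submatrix $\boldsymbol{RHR}$ by passing to $\boldsymbol{RHR}'$ and back, and each passage is a comparison of moments. Can the distributions themselves be compared, quantile by quantile? Our main result says that they can.

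**Theorem 1.1** *(Stochastic decoupling and re-coupling). Let $\boldsymbol H$ be a complex $n\times n$ matrix with zero diagonal. Set $X=\|\boldsymbol{RHR}\|$, $X'=\|\boldsymbol R'\boldsymbol{HR}'\|$ and $Y=\|\boldsymbol{RHR}'\|$. Then*

$$\tfrac12X\ \preceq\ Y\ \preceq\ \sqrt{2(X^2+X'^2)}.$$

*In particular, for every $t\ge0$,*

$$\mathbb P\{X\le t/2\}^2\ \le\ \mathbb P\{Y\le t\}\ \le\ \mathbb P\{X\le 2t\}.\tag{1}$$

*If any one of the three constants $2$ in (1) is replaced by a smaller absolute constant, the statement fails, even for real symmetric matrices and selectors.*

Decoupling of random submatrices goes back to [1]. For Hermitian $\boldsymbol H$, the bound $\mathbb E_pX\le2\,\mathbb E_pY$ is [10, Prop. 2.1], and [10, Prop. 2.2] gives a reverse bound for $\|\cdot\|_{\max}$ with constant $4$. We show that the first constant is optimal and that the optimal value of the second is $2^{1/p}$.

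General tail comparisons [3] place a constant in front of the probability. The best explicit one we know in this setting is $\mathbb P\{X\ge2t\}\le36\,\mathbb P\{Y\ge t\}$, due to Chrétien and Darses [2, Prop. 4.1]. The factor $36$ persists in [8,9]. Such a bound is void once the probability on the right reaches $1/36$, whereas (1) also compares medians and exponentially small lower tails.

The proofs adapt two combinatorial devices: the splitting of variables used by McDiarmid [5] and by van den Berg and Kesten [12], and Zhao's bipartite swapping trick [13,14]. They yield $\mathbb P\{X\le t/\kappa\}^2\le\mathbb P\{Y\le t\}\le\mathbb P\{X\le Kt\}$ for a whole family of norms, with optimal $K$ and $\kappa$. For the three norms above, the values are as follows.

| Norm | Decoupling constant $K$ | Re-coupling constant $\kappa$ |
|---|---|---|
| spectral | $2$ | $2$ |
| largest column | $1$ | $\sqrt2$ |
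| largest entry | $1$ | $1$ |

Section 5 gives consequences for dictionaries.

## 2. Preliminaries

It costs little to work with arrays $\boldsymbol A=(a_{j_1\dots j_k})$ of order $k\ge2$, indexed by $[n]^k$. Call $\boldsymbol A$ *hollow* if every entry with a repeated index vanishes. We identify $\boldsymbol A$ with its $k$-linear form. Given $\alpha\in[0,1]^k$, define $r_i\in[1,\infty]$ by $1/r_i=1-\alpha_i$, and set

$$\|\boldsymbol A\|_\alpha=\max\big\{|\boldsymbol A(x^1,\dots,x^k)|:\ \|x^i\|_{r_i}\le1\text{ for all }i\big\}.$$

For $k=2$, these are exactly the $\ell_r\to\ell_s$ operator norms. The three norms in the table correspond to $\alpha=(\frac12,\frac12)$, $(\frac12,0)$ and $(0,0)$.

For weights $w^1,\dots,w^k\in[0,\infty)^n$, let $\boldsymbol A[w^1,\dots,w^k]$ be the array with entries $a_{j_1\dots j_k}w^1_{j_1}\cdots w^k_{j_k}$. Its norm is nondecreasing in every $w^i_j$, because shrinking the coordinates of a vector does not increase its $\ell_r$ norm. Products of vectors are taken coordinatewise.

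Let $\xi^1,\dots,\xi^k$ be independent copies of $\xi=(\xi_j)$. For a coloring $c:[n]\to[k]$, write $\xi^c$ for the vector with coordinates $\xi_j^{c(j)}$. The first tool is the splitting argument of [5,12], in the form that we need.

**Proposition 2.1** *(Splitting). Let $\{g_\lambda\}$ be a finite family of coordinatewise nondecreasing Borel functions on $[0,\infty)^n$, and attach a coloring $c_\lambda$ to each. Then*

$$\max_\lambda g_\lambda(\xi)\ \preceq\ \max_\lambda g_\lambda(\xi^{c_\lambda}).$$

**Proof.** For $0\le l\le n$, evaluate $g_\lambda$ at the vector whose $j$th coordinate is $\xi_j^{c_\lambda(j)}$ for $j\le l$ and $\xi_j$ for $j>l$. Let $F_l$ be the maximum of these values over $\lambda$. It suffices to prove $F_{l-1}\preceq F_l$.

Fix $t$, and condition on all variables whose subscript differs from $l$. For $i\in[k]$, let $I_i$ be the set of values of the $l$th coordinate for which $g_\lambda\le t$ whenever $c_\lambda(l)=i$. Each $I_i$ is an initial segment of $[0,\infty)$, so these sets are nested. The conditional probabilities therefore satisfy

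$$\mathbb P\{F_{l-1}\le t\}=\mathbb P\Big\{\xi_l\in\bigcap_iI_i\Big\}\ \ge\ \prod_i\mathbb P\{\xi_l\in I_i\}=\mathbb P\{F_l\le t\}.\tag{2}$$

Take expectations to finish. □

The second tool is deterministic. With $|\alpha|=\sum_i\alpha_i$ and $0^0=1$, put

$$K(\alpha)=\frac{|\alpha|^{|\alpha|}}{\prod_i\alpha_i^{\alpha_i}}=\inf\Big\{\prod_i\theta_i^{-\alpha_i}:\ \theta_i>0,\ \sum_i\theta_i=1\Big\}.\tag{3}$$

The two expressions agree by the weighted arithmetic–geometric mean inequality. For the spectral norm, the next estimate is classical; compare [6].

**Proposition 2.2** *(A heavy block). If $\boldsymbol A$ is hollow, then*

$$\|\boldsymbol A\|_\alpha\le K(\alpha)\max_{c:[n]\to[k]}\big\|\boldsymbol A[\mathbf 1_{c=1},\dots,\mathbf 1_{c=k}]\big\|_\alpha.$$

**Proof.** Call the maximum $M$, and fix vectors with $\|x^i\|_{r_i}\le1$. Color the indices independently, using color $i$ with probability $\theta_i>0$. Let $T_i$ be the $i$th color class, and set $Z_i=\|x^i\mathbf 1_{T_i}\|_{r_i}$. Since $\boldsymbol A$ is hollow,

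$$\theta_1\cdots\theta_k\,|\boldsymbol A(x^1,\dots,x^k)|=\big|\mathbb E\,\boldsymbol A(x^1\mathbf 1_{T_1},\dots,x^k\mathbf 1_{T_k})\big|\le M\,\mathbb E\prod_iZ_i.$$

Given $T_i$, the other indices receive the remaining colors independently. Hence $\mathbb E[\prod_{l>i}Z_l\mid T_i]$ is a nonincreasing function of $T_i$, while $Z_i$ is a nondecreasing one. By Harris's inequality [4], two such functions of a random set with independent memberships have nonpositive covariance. Apply this fact for $i=1,\dots,k-1$, and then use Jensen's inequality:

$$\mathbb E\prod_iZ_i\le\prod_i\mathbb EZ_i\le\prod_i\theta_i^{1/r_i}.$$

Thus $\|\boldsymbol A\|_\alpha\le M\prod_i\theta_i^{-\alpha_i}$, and (3) gives the claim. □

## 3. Decoupling of a random subarray

In this section and the next, we write

$$X=\|\boldsymbol A[\xi,\dots,\xi]\|_\alpha,\qquad Y=\|\boldsymbol A[\xi^1,\dots,\xi^k]\|_\alpha.$$

The arguments in [2,10] choose the partition of the indices independently of the sample. It may then miss the heavy block, which is the source of the loss in probability. Proposition 2.1 lets us choose the partition after seeing the sample, at no cost.

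**Theorem 3.1** *(Decoupling). If $\boldsymbol A$ is hollow, then*

$$X\preceq K(\alpha)\,Y.$$

*If $0<b<K(\alpha)$, there is no constant $\mathrm C$ for which $\mathbb P\{X>bt\}\le \mathrm C\,\mathbb P\{Y>t\}$ holds for all $t$, all hollow symmetric 0–1 arrays, and selectors of every mean.*

**Proof.** For each coloring $c$, define the nondecreasing function

$$g_c(w)=\|\boldsymbol A[w\mathbf 1_{c=1},\dots,w\mathbf 1_{c=k}]\|_\alpha.$$

Since $\xi^c\mathbf 1_{c=i}=\xi^i\mathbf 1_{c=i}\le\xi^i$, we have $g_c(\xi^c)\le Y$. Apply Proposition 2.2 to $\boldsymbol A[\xi,\dots,\xi]$, and then use Proposition 2.1:

$$X\le K(\alpha)\max_cg_c(\xi)\preceq K(\alpha)\max_cg_c(\xi^c)\le K(\alpha)\,Y.$$

For the second assertion, let $\boldsymbol A$ have entry $1$ at each $k$-tuple of distinct indices and $0$ elsewhere. Put $t=n^{|\alpha|}/K(\alpha)$. Constant test vectors give

$$\|\boldsymbol A\|_\alpha\ge n(n-1)\cdots(n-k+1)\,n^{|\alpha|-k},$$

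which exceeds $bt$ for large $n$. Fix such an $n$. Then $\mathbb P\{X>bt\}\ge\delta^n$.

If $\xi^i$ selects $m_i$ indices, Hölder's inequality gives $Y\le\prod_im_i^{\alpha_i}$. By (3), this product is at most $t$ when $\sum_im_i\le n$. So $Y>t$ requires at least $n+1$ of the $kn$ selectors to equal one, and

$$\mathbb P\{Y>t\}\le2^{kn}\delta^{n+1}.\tag{4}$$

Now let $\delta\to0$. □

The same example shows that the constant in [10, Prop. 2.1] is optimal for every finite $p$. Take $k=2$ and the spectral norm, and form the direct sum of $\lceil\delta^{-n-1/2}\rceil$ copies of the $n\times n$ matrix above. Both $X$ and $Y$ are bounded by $n-1$. As $\delta\to0$, we have $\mathbb P\{X=n-1\}\to1$, while (4) gives $\mathbb P\{Y\le n/2\}\to1$. Hence $\liminf\mathbb E_pX/\mathbb E_pY\ge2(n-1)/n$.

The case $\alpha=(1,\dots,1)$ is a statement about polynomials. For every hollow array with nonnegative entries,

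$$\boldsymbol A(\xi,\dots,\xi)\preceq k^k\,\boldsymbol A(\xi^1,\dots,\xi^k),$$

and $k^k$ is the best constant.

## 4. Re-coupling of a random subarray

We begin with matrices, where the diagonal is now allowed to be nonzero. Let $M_s(x,y)=[(x^s+y^s)/2]^{1/s}$, and interpret $M_\infty$ as the maximum.

**Theorem 4.1** *(Re-coupling). Let $\boldsymbol A$ be any $n\times n$ matrix, let $\alpha\in[0,1]^2$, and define $s$ by $1/s=\min\{\alpha_1,\alpha_2\}$. If $X'$ is an independent copy of $X$, then*

$$Y\preceq2^{|\alpha|}M_s(X,X').$$

*Consequently, for every $t\ge0$,*

$$\mathbb P\{Y\le2^{|\alpha|}t\}\ge\mathbb P\{X\le t\}^2.\tag{5}$$

*For selectors of any fixed mean, (5) fails for some hollow matrix if the factor $2^{|\alpha|}$ is reduced. It also fails, whatever the factor, if the exponent $2$ is reduced. When $|\alpha|\le1$, both counterexamples can be taken real symmetric.*

For the adjacency matrix of a graph, selectors and $t=0$, inequality (5) is Zhao's comparison between the independent sets of a graph and those of its bipartite double cover [13]. He swaps two samples along a bipartition of the graph that they span. In our setting no bipartition need exist, so we swap along a partition that minimizes the norms of the two diagonal blocks.

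**Lemma 4.2.** *Let $\alpha$ and $s$ be as in Theorem 4.1. If $\boldsymbol B$ is a $2\times2$ block matrix whose blocks have norms $\|\boldsymbol B_{il}\|_\alpha\le\beta_{il}$, then*

$$\|\boldsymbol B\|_\alpha\le2^{|\alpha|}M_s\big(M_s(\beta_{11},\beta_{22}),\,M_s(\beta_{12},\beta_{21})\big).$$

**Proof.** Take $\|x\|_{r_1}\le1$ and $\|y\|_{r_2}\le1$. Let $\bar x,\bar y\in\mathbb R^2$ list the corresponding norms of their two blocks. The conjugate exponent $s'$ is at most $r_1$ and $r_2$, so $\|\bar x\|_{s'}\le2^{\alpha_1-1/s}$ and $\|\bar y\|_{s'}\le2^{\alpha_2-1/s}$. Hölder's inequality gives

$$|\boldsymbol B(x,y)|\le\sum_{i,l}\beta_{il}\bar x_i\bar y_l\le\|\beta\|_s\|\bar x\|_{s'}\|\bar y\|_{s'}\le2^{|\alpha|}\,4^{-1/s}\|\beta\|_s,$$

where $\beta$ is regarded as a vector in $\mathbb R^4$. This is the stated bound. □

**Proof of Theorem 4.1.** Condition on the values $u_j=\max\{\xi^1_j,\xi^2_j\}$ and $v_j=\min\{\xi^1_j,\xi^2_j\}$. For $E\subset[n]$, let $w_E$ be the vector that equals $u$ on $E$ and $v$ on $E^c$. The pairs $(\xi_j^1,\xi_j^2)$ are independent and each is exchangeable. So the conditional law of $(\xi^1,\xi^2)$ is that of $(w_E,w_{E^c})$ with $E$ a uniformly random subset. Define

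$$f(E)=\|\boldsymbol A[w_E,w_E]\|_\alpha,\qquad h(E)=M_s\big(f(E),f(E^c)\big).$$

Fix a set $W$ that minimizes $h$, and put

$$G=(E\cap W)\cup(E^c\cap W^c).$$

The map $E\mapsto G$ is a bijection, so $G$ is also uniformly random. On $W$ we have $(w_G,w_{G^c})=(w_E,w_{E^c})$. On $W^c$ we have $(w_G,w_{G^c})=(w_{E^c},w_E)$.

Split $\boldsymbol B=\boldsymbol A[w_G,w_{G^c}]$ into four blocks according to $W$.

- The block $W\times W^c$ is a block of $\boldsymbol A[w_E,w_E]$, so its norm is at most $f(E)$.
- The block $W^c\times W$ is a block of $\boldsymbol A[w_{E^c},w_{E^c}]$, so its norm is at most $f(E^c)$.
- On $W$, all the weights are at most $u=w_W$, so the block $W\times W$ has norm at most $f(W)$.
- In the same way, the block $W^c\times W^c$ has norm at most $f(W^c)$.

Lemma 4.2 and the choice of $W$ now give

$$\|\boldsymbol A[w_G,w_{G^c}]\|_\alpha\le2^{|\alpha|}M_s\big(h(W),h(E)\big)\le2^{|\alpha|}h(E).$$

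Once the conditioning is removed, the left side has the law of $Y$, and $h(E)$ has the law of $M_s(X,X')$. This proves the domination, and (5) follows from $M_s\le M_\infty$.

For optimality, let $\boldsymbol F=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\boldsymbol J=\begin{pmatrix}1&1\\1&1\end{pmatrix}$. When $\boldsymbol A=\boldsymbol F$, we have $\mathbb P\{X=0\}=1-\delta^2$ and $\mathbb P\{Y=0\}=(1-\delta^2)^2$. So the exponent cannot be reduced.

Next take

$$\boldsymbol A=\begin{pmatrix}4\boldsymbol F&\boldsymbol J\\\varepsilon\boldsymbol J&4\boldsymbol F\end{pmatrix},$$

with $\varepsilon=1$ if $|\alpha|\le1$ and $\varepsilon=0$ otherwise. Note that $\|\boldsymbol F\|_\alpha=1$ when $|\alpha|\le1$. In either case, $X\le1$ exactly when neither $\{1,2\}$ nor $\{3,4\}$ is fully selected, which has probability $(1-\delta^2)^2$.

The event $Y<2^{|\alpha|}$ requires that none of the four entries equal to $4$ survive. That requirement has probability $(1-\delta^2)^4$. It is also met by the outcome $\xi^1=(1,1,0,0)$, $\xi^2=(0,0,1,1)$, for which $Y=\|\boldsymbol J\|_\alpha=2^{|\alpha|}$. Therefore $\mathbb P\{Y<2^{|\alpha|}\}<\mathbb P\{X\le1\}^2$. □

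**Proof of Theorem 1.1.** Apply Theorems 3.1 and 4.1 with $\alpha=(\frac12,\frac12)$. Then $K(\alpha)=2^{|\alpha|}=s=2$. □

Since $M_2\le M_p$ for $p\ge2$, the spectral norm of a matrix with zero diagonal satisfies

$$\tfrac12\,\mathbb E_p\|\boldsymbol{RHR}\|\le\mathbb E_p\|\boldsymbol{RHR}'\|\le2\,\mathbb E_p\|\boldsymbol{RHR}\|\qquad(p\ge2).$$

For the largest entry, we can find the best constants for tails and moments at every order.

**Theorem 4.3** *(Largest entry). Let $\boldsymbol A$ be a hollow array of order $k$, and let $\alpha=0$. For all $t\ge0$ and $0<p<\infty$,*

$$\mathbb P\{X>t\}\le\mathbb P\{Y>t\}\le k!\,\mathbb P\{X>t\},\qquad \mathbb E_pX\le\mathbb E_pY\le(k!)^{1/p}\,\mathbb E_pX.$$

*No constant here can be improved uniformly in the array and the law of $\xi$.*

**Proof.** The lower bound is Theorem 3.1, and the moment bounds follow by integration. For a $k$-element set $S\subset[n]$, let $a_S$ be the largest modulus of an entry indexed by an ordering of $S$. Put $g_S(w)=a_S\prod_{j\in S}w_j$. Then

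$$X=\max_Sg_S(\xi),\qquad Y\le\max_{S,\sigma}g_S(\xi^\sigma),$$

where $\sigma$ runs over the $k!$ bijections $S\to[k]$. The colors outside $S$ play no role. Order the sets $S$ arbitrarily, and consider the first one that produces a value above $t$:

$$\mathbb P\{Y>t\}\le\sum_{S,\sigma}\mathbb P\big\{g_S(\xi^\sigma)>t,\ \ g_U(\xi^\tau)\le t\text{ for all }U<S\text{ and all bijections }\tau:U\to[k]\big\}.$$

Fix $S$ and $\sigma$. For each $U<S$, retain only one bijection $\tau_U$, chosen to agree with $\sigma$ on $U\cap S$. Dropping the other conditions can only increase the probability.

Condition on $\xi_j^{\sigma(j)}=z_j$ for $j\in S$. The retained conditions involve only $z$ and variables with subscripts outside $S$. By Proposition 2.1, applied to those subscripts, their conditional probability is at most

$$\mathbb P\{g_U(\xi)\le t\text{ for all }U<S\mid\xi_j=z_j\text{ for }j\in S\}.$$

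Integrate over the values of $z$ with $g_S(z)>t$. The term indexed by $(S,\sigma)$ is then at most the probability that $S$ is the first set with $g_S(\xi)>t$. Summation gives $k!\,\mathbb P\{X>t\}$.

The lower bounds are equalities when $\xi$ is deterministic. For the upper bounds, take $n=k$, selectors, and entry $1$ at every permutation of $[k]$. Then $X$ and $Y$ take the values $0$ and $1$, with $\mathbb P\{X=1\}=\delta^k$ and $\mathbb P\{Y=1\}=k!\,\delta^k+O(\delta^{k+1})$ as $\delta\to0$. □

## 5. Random subdictionaries

Let $\boldsymbol\Phi$ have unit columns $\boldsymbol\varphi_1,\dots,\boldsymbol\varphi_n$. Put $\boldsymbol H=\boldsymbol\Phi^*\boldsymbol\Phi-\mathbf I$ and $\mu=\|\boldsymbol H\|_{\max}$. Let $T$ be the set chosen by selectors of mean $\delta$, so that $\|\boldsymbol{RHR}\|=\|\boldsymbol\Phi_T^*\boldsymbol\Phi_T-\mathbf I\|$.

**Corollary 5.1.** *For every $L>0$,*

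$$\mathbb P\Big\{\|\boldsymbol\Phi_T^*\boldsymbol\Phi_T-\mathbf I\|>2\max\big\{\mu L,\ \mathrm e\sqrt{\delta L}\,\|\boldsymbol H\|_{1\to2},\ \mathrm e^2\delta\|\boldsymbol H\|\big\}\Big\}\le3n\,\mathrm e^{-L}.$$

For independent sampling, [8, Thm. 3 and Rem. 8] gives this bound with $108n$ in place of $3n$. After the decoupling step, the proof is that of [2].

**Proof.** Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $B$, whose mean has norm at most $m$. By the matrix Chernoff inequality [11, Thm. 1.1], its norm exceeds $\max\{\mathrm e^2m,LB\}$ with probability at most $n\mathrm e^{-L}$.

Write $\boldsymbol h_j$ for the columns of $\boldsymbol H$, and set $\sigma^2=\delta\|\boldsymbol H\|_{1\to2}^2$ and $\rho=\delta\|\boldsymbol H\|$. Apply the inequality to $\sum_j\xi_j\operatorname{diag}(|h_{j1}|^2,\dots,|h_{jn}|^2)$ and to $\delta\sum_j\xi_j\boldsymbol h_j\boldsymbol h_j^*$. Outside an event of probability at most $2n\mathrm e^{-L}$,

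$$\|\boldsymbol{RH}\|_{1\to2}^2\le\max\{\mathrm e^2\sigma^2,L\mu^2\},\qquad\delta\|\boldsymbol{RH}\|^2\le\max\{\mathrm e^2\rho^2,L\sigma^2\}.$$

Given such an $\boldsymbol R$, these two bounds serve as $B$ and $m$ for the sum $\sum_l\xi_l'(\boldsymbol{Rh}_l)(\boldsymbol{Rh}_l)^*$. Hence

$$\|\boldsymbol{RHR}'\|^2\le\max\{\mathrm e^4\rho^2,\ \mathrm e^2L\sigma^2,\ L^2\mu^2\}$$

except with total probability at most $3n\mathrm e^{-L}$. Theorem 1.1 finishes the proof. □

The next consequence remains informative when the probabilities are exponentially small. Define

$$\gamma_T(l)=\Big[\sum_{j\in T\setminus\{l\}}|\langle\boldsymbol\varphi_j,\boldsymbol\varphi_l\rangle|^2\Big]^{1/2},\qquad N_T(t)=\#\{l\in[n]:\gamma_T(l)>t\}.$$

The maximum of $\gamma_T$ outside $T$ is the local 2-cumulative coherence of [10]. Its maximum inside $T$, taken to be zero when $T$ is empty, is governed by the count $N_T$.

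**Corollary 5.2.** *For every $t\ge0$,*

$$\mathbb E(1-\delta)^{N_T(t)}\ \le\ \mathbb P\Big\{\max_{l\in T}\gamma_T(l)\le t\Big\}\ \le\ \Big[\mathbb E(1-\delta)^{N_T(\sqrt2\,t)}\Big]^{1/2}.$$

**Proof.** The maximum equals $\|\boldsymbol{RHR}\|_{1\to2}$. Conditioning on $\boldsymbol R$ shows that $\mathbb P\{\|\boldsymbol{RHR}'\|_{1\to2}\le t\}=\mathbb E(1-\delta)^{N_T(t)}$. Use Theorems 3.1 and 4.1 with $\alpha=(\frac12,0)$. □

The decoupling argument also covers Gaussian columns. Let $\operatorname{off}(\cdot)$ set the diagonal of a matrix to zero.

**Corollary 5.3.** *Let $\boldsymbol\Gamma$ be a real matrix with independent centered Gaussian columns, of arbitrary covariances, and let $\boldsymbol\Gamma'$ be an independent copy. Then*

$$\|\operatorname{off}(\boldsymbol\Gamma^*\boldsymbol\Gamma)\|\preceq2\,\|\operatorname{off}(\boldsymbol\Gamma^*\boldsymbol\Gamma')\|.$$

**Proof.** Repeat the proof of Theorem 3.1 with the columns in place of the $\xi_j$ and with

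$$g_c(x_1,\dots,x_n)=\big\|(\langle x_j,x_l\rangle)_{c(j)=1,\,c(l)=2}\big\|.$$

Proposition 2.1 used monotonicity only for the inequality in (2). Here $g_c$ is even and convex in each $x_j$ separately, so $I_1$ and $I_2$ are closed symmetric convex sets. Royen's theorem [7] states that $\nu(I_1\cap I_2)\ge\nu(I_1)\nu(I_2)$ for such sets and every centered Gaussian measure $\nu$. This is (2). □

Independent selection cannot be replaced by samples of fixed size. Let $\boldsymbol H$ be the adjacency matrix of two disjoint triangles. Every $3\times3$ principal submatrix is nonzero, yet independent uniform triples of rows and columns produce the zero matrix with positive probability. No constant gives stochastic domination in that model.

We leave one question open. In Theorem 4.3, can the upper bound be strengthened to $\mathbb P\{Y\le t\}\ge\mathbb P\{X\le t\}^{k!}$? Inequality (5) gives this for $k=2$, but we have no proof for $k\ge3$.
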